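\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Ts}{\mathsf{T}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\SINR}{\mathrm{SINR}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Error Bound for the Symbol Error Probability in Linear-Quantized Precoding Models for Massive MIMO Systems}
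\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear-quantized precoding lets a massive MIMO base station with $N$ antennas serve $K$ users through low-resolution digital-to-analog converters. Its symbol error probability (SEP) is usually estimated from a scalar Gaussian model, which becomes exact as $K\to\infty$ with $N/K\to\gamma>1$. Zhang and Xu bounded the error of this estimate by $O((\ln K/K)^{1/3})$, through a long analysis carried out for $N=\gamma K$. We give a short proof of the stronger bound $O(K^{-1/2}+|N/K-\gamma|)$. It holds in total variation, for every bounded measurable quantizer, and uniformly in the noise level and the receiver gain. The main simplification is that the quantizer need not be smoothed. Its input is uniform on a sphere, and the law of either half of the input coordinates is at most four times a product Gaussian law. The same estimates give this rate for the signal-to-interference-plus-noise ratio (SINR).
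\end{abstract}

\noindent\textbf{\textit{Keywords:}} massive MIMO; linear-quantized precoding; symbol error probability; total variation; error bounds

\section{Introduction}

A base station with a large antenna array can save power and hardware by using coarse digital-to-analog converters. The simplest way to transmit through them is to apply a linear precoder and quantize its output. The quantizer is discontinuous and its input depends on the channel, so the error rate of such a scheme is hard to compute exactly. In practice it is read off from a Gaussian approximation, and one would like to know how accurate that approximation is.

Early analyses, such as those of Jacobsson et al.~\cite{J17} and Saxena et al.~\cite{SFS17}, were based on the Bussgang decomposition. Wu et al.~\cite{WLS24} constructed a model that is statistically equivalent to the finite system and proved that its SEP and SINR converge to those of a scalar Gaussian model. Zhang and Xu~\cite[Theorem~4.2]{ZX25} then gave a rate: for all large $K$,
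\begin{equation}\label{eq:ZX}
\bigl|\widehat{\SEP}_k(\beta)-\ov{\SEP}(\beta)\bigr|\le \frac1M\sum_{m=1}^M L_m\,\check C\,\frac{(\ln K)^{1/3}}{K^{1/3}} .
\end{equation}
Here $\check C>0$ is a constant, and the numbers $L_m\ge1$ depend on the receiver gain $\beta$ and the other system parameters. Their proof takes $N=\gamma K$. It encloses the quantizer between Lipschitz envelopes and carries tail bounds through the model formulas with about a hundred auxiliary tolerances. It then passes to the SEP by way of the Ky Fan metric and the Gaussian perimeter of the decision regions.

We keep their plan of first reducing the SEP to two scalar gains and then showing that the gains concentrate. Both steps can be done much more directly, as follows.
\begin{itemize}
\item \textbf{No smoothing of the quantizer.} A density bound for spherical marginals, which goes back to Diaconis and Freedman~\cite{DF87}, reduces the quantizer averages to the variance of a sum of independent terms.
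\item \textbf{No geometry of decision regions.} The same bound shows that the interference is conditionally almost Gaussian. Comparing two Gaussian densities then handles all decision rules at once, and improves the exponent from $1/3$ to $1/2$.
\item \textbf{No chain of tolerances.} We measure errors by a truncated second moment. Locally Lipschitz maps preserve its order, so we may simply substitute limits into the model formulas.
\end{itemize}
The result is Theorem~\ref{thm:main}, which implies \eqref{eq:ZX} under weaker assumptions. No result of \cite{ZX25} and no limit theorem of \cite{WLS24} is used. The outside inputs are textbook facts about Gaussian matrices and Laguerre polynomials, stated in the appendix.

Section~2 sets out the models. Section~3 contains the reduction to two gains, and Section~4 proves their concentration and the main theorem. Section~5 treats the SINR and Section~6 concludes. The appendix proves the spectral estimate that we need. It includes the difference between the mean eigenvalue distribution and its limit, which is not estimated in \cite{ZX25}.

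\medskip\noindent\textbf{Notation:} The superscripts $\dagger$, $\Ts$ and $\Hs$ denote conjugate, transpose and conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. Entries and subvectors are written $x_k=\mb x[k]$ and $\mb x[i:j]$, and $[K]=\{1,\dots,K\}$. The orthogonal projection onto $\mb x^\perp$ is $\Pi_{\mb x}$. The total variation distance is $\dtv(\mu,\nu)=\sup_A(\mu(A)-\nu(A))$, and for random variables it refers to their laws. We regard $N$ as a function of $K$ and put
\[
\delta_K=K^{-1/2}+|N/K-\gamma| .
\]
We write $a\lesssim b$ if $a\le Cb$ for all $K\ge K_0$. The constant $C$ depends only on the data $\gamma,f,q,\mathcal S_M$ introduced below, and $K_0$ depends only on these data and the sequence $N(K)$.

\section{System models and performance metrics}

The models in this section are those of Wu et al.~\cite{WLS24}, in the notation of \cite{ZX25}.

\subsection{The original model}

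Let the channel $\mb H\in\CC^{K\times N}$ have singular value decomposition $\mb U\mb D\mb V^\Hs$, where $\mb D$ is $K\times N$ with diagonal entries $d_1,\dots,d_K$. The users receive
\[
\mb y=\eta\,\mb H\,q\bigl(\mb Vf(\mb D)^\Ts\mb U^\Hs\mb s\bigr)+\mb n .
\]
Here $\mb s$ is the data vector, $\mb n$ is the noise and $\eta>0$. The function $f$ acts on the diagonal entries of $\mb D$, and the quantizer $q$ acts entrywise.

\begin{assumption}\label{as:1}
The entries of $\mb H$, $\mb n$ and $\mb s$ are all independent. Their laws are, respectively, $\CN(0,1/N)$, $\CN(0,\sigma^2)$ with $\sigma\ge0$, and the uniform law on a set $\mathcal S_M\subset\CC\setminus\{0\}$ of $M$ points. We put $\sigma_s^2=\E|s_1|^2$.
\end{assumption}
\begin{assumption}
The function $f$ is positive, measurable and bounded on compact subsets of $(0,\infty)$.
\end{assumption}
\begin{assumption}
The function $q:\CC\to\CC$ is measurable and bounded.
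\end{assumption}
\begin{assumption}\label{as:4}
As $K\to\infty$, $N/K\to\gamma\in(1,\infty)$.
\end{assumption}

These assumptions are in force throughout. Zhang and Xu also require that $f$ and $q$ be continuous almost everywhere, that the discontinuities of $q$ form finitely many lines and rays, and that the singular values be confined to a fixed interval \cite[Assumption~4.1]{ZX25}. We need none of these conditions.

\subsection{A statistically equivalent model}

For $\mb x\ne0$, let $\mb R(\mb x)=(\mb x/\|\mb x\|,\ \mb B(\mb x))$ be the Householder matrix of \cite{WLS24}. We use only that it is unitary with first column $\mb x/\|\mb x\|$, so that $\mb B(\mb x)\mb B(\mb x)^\Hs=\Pi_{\mb x}$. Let $\mb g_1,\mb g_2\sim\CN(0,\mb I_K)$ and $\mb z_1,\mb z_2\sim\CN(0,\mb I_N)$ be independent of each other and of $(\mb H,\mb s,\mb n)$. Define
\begin{gather*}
\mb u=\frac{\mb g_1}{\|\mb g_1\|},\qquad
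\hat{\mb s}_1=\|\mb s\|f(\mb D)^\Ts\mb u,\qquad
\mb x=\frac{\|\hat{\mb s}_1\|}{\|\mb z_1\|}\mb z_1,\\
C_1=\frac{\mb x^\Hs q(\mb x)}{\|\mb x\|^2},\qquad
C_2=\frac{\|\mb B(\mb z_1)^\Hs q(\mb x)\|}{\|\mb z_2[2:N]\|},\qquad
\mb w=C_1\mb D\hat{\mb s}_1+C_2\mb D\mb B(\hat{\mb s}_1)\mb z_2[2:N].
\end{gather*}
The equivalent model is $\hat{\mb y}=\eta T_s\mb s+\eta T_g\mb g_2+\mb n$, where
\begin{equation}\label{eq:T}
T_g=\frac{\|\mb B(\mb g_1)^\Hs\mb w\|}{\|(\mb R(\mb s)^{-1}\mb g_2)[2:K]\|},\qquad
T_s=\frac{\mb u^\Hs\mb w}{\|\mb s\|}-T_g\frac{(\mb R(\mb s)^{-1}\mb g_2)[1]}{\|\mb s\|}.
\end{equation}
The bound \eqref{eq:ZX} and our results are statements about $\hat{\mb y}$. For $N,K\ge3$ the pairs $(\hat{\mb y},\mb s)$ and $(\mb y,\mb s)$ have the same law \cite[Theorem~1]{WLS24}, so the SEP and SINR bounds also apply to the original model.

\subsection{The asymptotic model}

For $0<c<1$, the Marchenko--Pastur law is
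\begin{equation}\label{eq:MP}
\mu_c(dt)=\frac{\sqrt{\max\{Q_c(t),0\}}}{2\pi ct}\,dt,\qquad Q_c(t)=4c-(1+c-t)^2 .
\end{equation}
Let $d>0$ satisfy $d^2\sim\mu_{1/\gamma}$, let $Z\sim\CN(0,1)$, and put $\alpha=(\sigma_s^2\E[f(d)^2]/\gamma)^{1/2}>0$. The asymptotic model is $\bar{\mb y}=\eta\ov T_s\mb s+\eta\ov T_g\mb g_2+\mb n$, where
\begin{align*}
\ov C_1&=\E[Z^\dagger q(\alpha Z)]/\alpha, &
\ov C_2&=\bigl(\E|q(\alpha Z)|^2-\alpha^2|\ov C_1|^2\bigr)^{1/2},\\
\ov T_s&=\ov C_1\E[df(d)], &
\ov T_g&=\bigl(\sigma_s^2|\ov C_1|^2\var[df(d)]+\ov C_2^{\,2}\bigr)^{1/2}.
\end{align*}
If $q=0$ almost everywhere, then $\hat{\mb y}=\bar{\mb y}=\mb n$ almost surely and there is nothing to prove. We exclude this case. The bounded variable $q(\alpha Z)$ is then not a multiple of $Z$, so the Cauchy--Schwarz inequality is strict and $\ov T_g\ge\ov C_2>0$.

\subsection{SINR and SEP}

\begin{definition}
Let $\mathrm{dec}$ map a complex number to a nearest point of $\mathcal S_M$, with a fixed rule for ties. For $k\in[K]$ and a deterministic gain $\beta\in\CC$,
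\[
\widehat{\SEP}_k(\beta)=\P\bigl(\mathrm{dec}(\beta\hat y_k)\ne s_k\bigr),\qquad
\widehat{\SINR}_k=\frac{|\E[s_k^\dagger\hat y_k]|^2}{\sigma_s^2\E|\hat y_k|^2-|\E[s_k^\dagger\hat y_k]|^2}.
\]
The same formulas with $\bar y_k$ in place of $\hat y_k$ define $\ov{\SEP}(\beta)$ and $\ov{\SINR}$.
\end{definition}

\section{Quantifying the effect of model change on SEP}

We need two elementary facts about Gaussian densities. Each is used once here and once in Section~4. The first is a complex version of the density estimate of Diaconis and Freedman~\cite{DF87}.

\begin{lemma}\label{lem:sphere}
Let $\bm\theta$ be uniform on the sphere of radius $\sqrt n$ in $\CC^n$, and let $1\le m\le n-2$. The joint density of any $m$ coordinates of $\bm\theta$ is at most $n/(n-m-1)$ times the density of $\CN(0,\mb I_m)$.
\end{lemma}
\begin{proof}
Put $\ell=n-m-1$. The marginal density at $z\in\CC^m$ is $\frac{(n-1)!}{\ell!\,(\pi n)^m}(1-t/n)^\ell$ for $t=\|z\|^2\le n$, and zero otherwise. Its ratio to $\pi^{-m}e^{-t}$ is largest at $t=n-\ell$. Since $e\le(1+1/j)^{j+1}$, the ratio there is
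\[
\frac{n!\,e^nn^{-n}}{\ell!\,e^\ell\ell^{-\ell}}=\prod_{j=\ell}^{n-1}\frac{e}{(1+1/j)^j}\le\prod_{j=\ell}^{n-1}\Bigl(1+\frac1j\Bigr)=\frac n\ell.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $p_{a,b}$ be the density of $\CN(a,b^2)$. On compact subsets of $\CC\times(0,\infty)$, the map $(a,b)\mapsto p_{a,b}$ is Lipschitz into $L^1(\CC,(1+|z|)\,dz)$.
\end{lemma}
\begin{proof}
On a compact convex set of parameters, the gradient of $(\pi b^2)^{-1}e^{-|z-a|^2/b^2}$ in $(a,b)$ is bounded by $Ce^{-|z|^2/C}$ for some $C$. Apply the mean value theorem and integrate.
\end{proof}

The gains $T_s$ and $T_g$ depend on $\mb g_2$, and we remove this dependence by regrouping. We have $(\mb R(\mb s)^{-1}\mb g_2)[1]=\mb s^\Hs\mb g_2/\|\mb s\|$ and $\|(\mb R(\mb s)^{-1}\mb g_2)[2:K]\|=\|\Pi_{\mb s}\mb g_2\|$. Hence \eqref{eq:T} gives
\begin{equation}\label{eq:regroup}
\hat{\mb y}=\eta(\tau_s\mb s+\tau_g\bm\zeta)+\mb n,\qquad
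\tau_s=\frac{\mb u^\Hs\mb w}{\|\mb s\|},\quad
\tau_g=\frac{\|\Pi_{\mb u}\mb w\|}{\sqrt{K-1}},\quad
\bm\zeta=\sqrt{K-1}\,\frac{\Pi_{\mb s}\mb g_2}{\|\Pi_{\mb s}\mb g_2\|}.
\end{equation}
The new gains $\tau_s,\tau_g$ are measurable with respect to $\mathcal F=\sigma(\mb H,\mb s,\mb g_1,\mb z_1,\mb z_2)$. Put
\[
\Delta=|\tau_s-\ov T_s|+|\tau_g-\ov T_g| .
\]

\begin{theorem}[Discrepancy between the two models]\label{thm:reduce}
Uniformly in $k\in[K]$,
\[
\dtv\bigl((\hat y_k,s_k),(\bar y_k,s_k)\bigr)\lesssim K^{-1}+\E\min\{1,\Delta\}.
\]
\end{theorem}
\begin{proof}
Condition on $\mathcal F$. Then $\bm\zeta$ is uniform on the sphere of radius $\sqrt{K-1}$ in $\mb s^\perp$. The projection of the $k$-th basis vector onto $\mb s^\perp$ has length $r_k=(1-|s_k|^2/\|\mb s\|^2)^{1/2}$. Since $0\notin\mathcal S_M$, we have $0\le1-r_k\lesssim1/K$. Thus $\zeta_k$ is distributed as $r_k\theta_1$, with $\bm\theta$ as in Lemma~\ref{lem:sphere} for $n=K-1$. By that lemma with $m=1$, the conditional law of $\tau_ss_k+\tau_g\zeta_k$ is within $2/(K-3)$ of $\CN(\tau_ss_k,r_k^2\tau_g^2)$ in total variation. Moreover,
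\[
\dtv\bigl(\CN(\tau_ss_k,r_k^2\tau_g^2),\ \CN(\ov T_ss_k,\ov T_g^{\,2})\bigr)\lesssim K^{-1}+\min\{1,\Delta\}.
\]
This follows from Lemma~\ref{lem:gauss} if $\Delta\le\ov T_g/2$, and from $\dtv\le1$ otherwise. The last Gaussian is the conditional law of $\ov T_ss_k+\ov T_g\mb g_2[k]$. Multiplying by $\eta$ and adding the independent noise $n_k$ cannot increase the distance. Since $s_k$ is $\mathcal F$-measurable, taking expectations completes the proof.
\end{proof}

\section{Quantifying the asymptotic error of SEP}

It remains to show that $\Delta$ is of order $\delta_K$. For a random vector $X=X_K$ of fixed dimension and a constant $a$, write
\[
X\approx a\qquad\text{if}\qquad\E\min\{1,\|X-a\|^2\}\lesssim\delta_K^2 .
\]
This holds for a vector exactly when it holds for each coordinate. It also holds whenever $\E[\|X-a\|^2\mb 1_A]+\P(A^c)\lesssim\delta_K^2$ for some event $A$. The next lemma, a form of the delta method, does all the error propagation.

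\begin{lemma}\label{lem:rule}
If $X\approx a$ and the measurable map $\Phi$ is Lipschitz near $a$, then $\Phi(X)\approx\Phi(a)$.
\end{lemma}
\begin{proof}
If $\Phi$ is $L$-Lipschitz on the ball of radius $r\le1$ about $a$, then
\[
\min\{1,\|\Phi(X)-\Phi(a)\|\}\le\max\{L,1/r\}\min\{1,\|X-a\|\}.\qedhere
\]
\end{proof}

We may therefore add and multiply these relations, divide when the limit is nonzero, and take square roots when the limit is positive. We do so without further comment. Clearly $N/K\approx\gamma$. Put $S=\|\mb s\|/\sqrt K$. The formula for the variance of an i.i.d.\ sum gives
\begin{equation}\label{eq:basic}
S^2\approx\sigma_s^2,\qquad
\frac{\|\mb g_1\|^2}{K}\approx1,\qquad
\frac{\|\mb z_2[2:N]\|^2}{N}\approx1,\qquad
\frac{\tr(\mb D\mb D^\Ts)}{K}=\frac1K\sum_{i,j}|H_{ij}|^2\approx1 .
\end{equation}

We next treat averages over the singular values. The interval $\Theta=[\frac12-\frac1{2\sqrt\gamma},\frac32+\frac1{2\sqrt\gamma}]$ contains the support of $d$ in its interior. Let $G$ be the event that every $d_i$ lies in $\Theta$. The probability $\P(G^c)$ is exponentially small in $K$; see \eqref{eq:G}.

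\begin{lemma}\label{lem:spec}
If a real measurable function $\psi$ is bounded on $\Theta$, then $\sum_{i=1}^K\psi(d_i)|u_i|^2\approx\E[\psi(d)]$. The implied constant may depend on $\sup_\Theta|\psi|$.
\end{lemma}
\begin{proof}
Replacing $\psi$ by $\psi\mb 1_\Theta$ changes nothing on $G$, so we may assume that $\psi$ is bounded. Given $\mb D$, the sum $K^{-1}\sum_i\psi(d_i)(|\mb g_1[i]|^2-1)$ has mean zero and variance at most $\|\psi\|_\infty^2/K$. Proposition~\ref{prop:MP} gives $K^{-1}\sum_i\psi(d_i)\approx\E[\psi(d)]$. Add the two sums and divide by $\|\mb g_1\|^2/K$.
\end{proof}

The following lemma is the step that deals with the quantizer. It splits a constrained sum into two halves, each dominated by a product law, a device familiar from the study of random walk bridges.

\begin{lemma}\label{lem:quant}
$C_1\approx\ov C_1$ and $C_2\approx\ov C_2$.
\end{lemma}
\begin{proof}
Write $\mb x=\rho\bm\theta$, where $\rho=\|\hat{\mb s}_1\|/\sqrt N$ and $\bm\theta=\sqrt N\mb z_1/\|\mb z_1\|$ are independent. By \eqref{eq:basic} and Lemma~\ref{lem:spec},
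\[
\rho^2=\frac KN\,S^2\sum_if(d_i)^2|u_i|^2\approx\alpha^2,\qquad\text{so}\quad\rho\approx\alpha .
\]
Let $\phi(z)$ be either $z^\dagger q(z)$ or $|q(z)|^2$, so that $|\phi(z)|\lesssim1+|z|$. By Lemma~\ref{lem:gauss}, the function $\Lambda(r)=\E[\phi(rZ)]=\int\phi\,p_{0,r}$ is Lipschitz near $\alpha$. Hence $\Lambda(\rho)\approx\Lambda(\alpha)$.

Split $[N]$ into two sets of size at most $\lceil N/2\rceil$. For either set $I$ and for $N\ge6$, Lemma~\ref{lem:sphere} lets us replace $(\theta_i)_{i\in I}$ by independent copies of $Z$ at the cost of a factor $4$. So for every $r>0$,
\[
\E\Bigl|\sum_{i\in I}\bigl(\phi(r\theta_i)-\Lambda(r)\bigr)\Bigr|^2\le4|I|\,\E|\phi(rZ)-\Lambda(r)|^2\lesssim N(1+r^2).
\]
Apply this conditionally on $\rho$, on the event $\{\rho\le\alpha+1\}$, whose complement has probability $\lesssim\delta_K^2$. Adding the two halves gives $N^{-1}\sum_i\phi(x_i)-\Lambda(\rho)\approx0$. Therefore
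\[
\mb x^\Hs q(\mb x)/N\approx\alpha^2\ov C_1,\qquad\|q(\mb x)\|^2/N\approx\E|q(\alpha Z)|^2 .
\]
Dividing the first relation by $\rho^2$ gives $C_1\approx\ov C_1$. Decomposing $q(\mb x)$ along $\mb z_1$ and $\mb z_1^\perp$ gives
\begin{equation}\label{eq:pyth}
\|q(\mb x)\|^2=N\rho^2|C_1|^2+C_2^2\|\mb z_2[2:N]\|^2 .
\end{equation}
Hence $C_2^2\approx\ov C_2^{\,2}>0$, and we take square roots.
\end{proof}

We now substitute these limits into the gains. The algebra is that of the convergence proof in \cite{WLS24}, and Lemma~\ref{lem:rule} supplies the rate.

\begin{lemma}\label{lem:gains}
$\tau_s\approx\ov T_s$ and $\tau_g\approx\ov T_g$. Consequently $\Delta\approx0$.
\end{lemma}
\begin{proof}
Put $\mb v=\mb Df(\mb D)^\Ts\mb u$ and $\bm\xi=\mb D\mb B(\hat{\mb s}_1)\mb z_2[2:N]/\sqrt K$, so that $\mb w/\sqrt K=C_1S\mb v+C_2\bm\xi$. By Lemma~\ref{lem:spec},
\[
\mb u^\Hs\mb v\approx\E[df(d)],\qquad\|\mb v\|^2\approx\E[d^2f(d)^2].
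\]
Given $(\mb D,\mb s,\mb g_1)$, the vector $\bm\xi$ has law $\CN(0,\Sigma)$ with $\Sigma=\mb D\Pi_{\hat{\mb s}_1}\mb D^\Ts/K$. On $G$ we have $\|\mb v\|\lesssim1$, $\|\Sigma\|\lesssim1/K$ and $|\tr\Sigma-\tr(\mb D\mb D^\Ts)/K|\lesssim1/K$. The variables $\mb u^\Hs\bm\xi$, $\mb v^\Hs\bm\xi$ and $\|\bm\xi\|^2-\tr\Sigma$ have conditional second moments $\mb u^\Hs\Sigma\mb u$, $\mb v^\Hs\Sigma\mb v$ and $\tr(\Sigma^2)$. All three are $\lesssim1/K$ on $G$. With \eqref{eq:basic}, this yields
\[
\mb u^\Hs\bm\xi\approx0,\qquad\mb v^\Hs\bm\xi\approx0,\qquad\|\bm\xi\|^2\approx1 .
\]
By Lemma~\ref{lem:quant}, it follows that $\tau_s=C_1\mb u^\Hs\mb v+C_2\mb u^\Hs\bm\xi/S\approx\ov T_s$ and
\[
\frac{K-1}K\tau_g^2=\|C_1S\mb v+C_2\bm\xi\|^2-S^2|\tau_s|^2
\approx\sigma_s^2|\ov C_1|^2\E[d^2f(d)^2]+\ov C_2^{\,2}-\sigma_s^2|\ov T_s|^2=\ov T_g^{\,2}>0.\qedhere
\]
\end{proof}

\begin{theorem}[Error bound for SEP]\label{thm:main}
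Let Assumptions~\ref{as:1}--\ref{as:4} hold. There are a constant $C$, depending only on $\gamma,f,q,\mathcal S_M$, and a threshold $K_0$ such that
\[
\sup_{\beta\in\CC}\bigl|\widehat{\SEP}_k(\beta)-\ov{\SEP}(\beta)\bigr|
\le\dtv\bigl((\hat y_k,s_k),(\bar y_k,s_k)\bigr)
\le C\Bigl(\frac1{\sqrt K}+\Bigl|\frac NK-\gamma\Bigr|\Bigr)
\]
for all $K\ge K_0$, $k\in[K]$, $\eta>0$ and $\sigma\ge0$.
\end{theorem}
\begin{proof}
The two SEPs are the probabilities of the same set $\{(y,s):\mathrm{dec}(\beta y)\ne s\}$ under the two laws, which gives the first inequality. The second follows from Theorem~\ref{thm:reduce}, since $\E\min\{1,\Delta\}\le(\E\min\{1,\Delta^2\})^{1/2}\lesssim\delta_K$ by Lemma~\ref{lem:gains}.
\end{proof}

For $N=\gamma K$ the bound is $CK^{-1/2}$. Since $L_m\ge1$, inequality \eqref{eq:ZX} follows for all large $K$, whatever the value of $\check C>0$. The same conclusion holds whenever $|N/K-\gamma|=o((\ln K/K)^{1/3})$.

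\begin{remark}
The statement of \cite[Theorem~4.2]{ZX25} asks only that $N/K\to\gamma$, while its proof takes $N=\gamma K$. Some condition on the speed of convergence is necessary. Take $\mathcal S_M=\{\pm1\}$, $f(d)=1/d$, $\beta=\eta=1$ and $q(z)=\operatorname{sgn}\operatorname{Re}z+i\operatorname{sgn}\operatorname{Im}z$. Then $\ov T_s=2\sqrt{(\gamma-1)/\pi}$ and $\ov T_g^{\,2}=2-4/\pi$, so the asymptotic SEP is a strictly decreasing function $P(\gamma)$. Let $\gamma_j$ decrease strictly to $\gamma$. By Theorem~\ref{thm:main}, the SEP along $N=\lceil\gamma_jK\rceil$ tends to $P(\gamma_j)\ne P(\gamma)$. We can therefore choose $K_j\uparrow\infty$ so that the SEP at $(N,K)=(\lceil\gamma_jK_j\rceil,K_j)$ differs from $P(\gamma)$ by more than $j(\ln K_j/K_j)^{1/3}$. Along this sequence $N/K\to\gamma$, yet \eqref{eq:ZX} fails.
\end{remark}

\section{Quantification of the impact on SINR}

Lemma~\ref{lem:gains} also controls the received signal itself. This gives a tail bound of the kind studied in \cite[Theorem~4.1]{ZX25}, and a rate for the mean square error that appears in \cite[Theorem~3.2]{ZX25}.

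\begin{theorem}\label{thm:L2}
Uniformly in $k\in[K]$, we have $\E|\hat y_k-\bar y_k|^2\lesssim\eta^2\delta_K^2$. Consequently $\P(|\hat y_k-\bar y_k|\ge\epsilon)\lesssim\eta^2\delta_K^2/\epsilon^2$ for all $\epsilon>0$, and $|\widehat{\SINR}_k-\ov{\SINR}|=O(\delta_K)$ for fixed $\eta$ and $\sigma$.
\end{theorem}
\begin{proof}
By \eqref{eq:pyth}, $\|\mb w\|\le\|\mb H\|\,\|q(\mb x)\|\lesssim\sqrt K\|\mb H\|$, so $\Delta\lesssim1+\|\mb H\|$. On $G$ this gives $\Delta^2\lesssim\min\{1,\Delta^2\}$. Bounding $\|\mb H\|$ by the Frobenius norm and using Cauchy--Schwarz gives $\E[\Delta^2\mb 1_{G^c}]\lesssim K\,\P(G^c)^{1/2}\lesssim1/K$. Thus $\E\Delta^2\lesssim\delta_K^2$. By \eqref{eq:regroup}, with $r=\|\Pi_{\mb s}\mb g_2\|/\sqrt{K-1}$,
\[
\frac{\hat y_k-\bar y_k}{\eta}=(\tau_s-\ov T_s)s_k+(\tau_g-\ov T_g)\zeta_k+\ov T_g(1-r)\zeta_k-\ov T_g\frac{s_k\,\mb s^\Hs\mb g_2}{\|\mb s\|^2}.
\]
Given $\mathcal F$, the variables $r$ and $\bm\zeta$ are independent, $\E|\zeta_k|^2\le1$, and $\E(1-r)^2\le\E(1-r^2)^2=1/(K-1)$. So each of the four terms has second moment $\lesssim\delta_K^2$.

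The tail bound is Markov's inequality. Finally, the SINR is a function of the two moments $\E[s_k^\dagger\hat y_k]$ and $\E|\hat y_k|^2$, which are within $O(\delta_K)$ of their limits by Cauchy--Schwarz. This function is smooth near the limits, where its denominator equals $\sigma_s^2(\eta^2\ov T_g^{\,2}+\sigma^2)>0$.
\end{proof}

\section{Concluding remarks}

The SEP error bound follows from second moment estimates and one comparison between spherical and Gaussian densities. The discontinuities of the quantizer and of the decision rule play no part, because both are only ever integrated against densities that depend smoothly on their parameters. We have not computed the constant in Theorem~\ref{thm:main}, and we do not claim that the exponent $1/2$ is optimal for the SEP. The stability results for SINR maximization in \cite[Section~5]{ZX25} are separate from \eqref{eq:ZX} and are not considered here.

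\appendix
\section{Appendix}

\subsection{Location of the singular values}

The extreme singular values of $\mb H$ converge in probability to $1\pm\gamma^{-1/2}$ \cite[Theorem~5.11]{BS10}, so their medians converge to the same limits. Each is a $1$-Lipschitz function of the real coordinates of $\mb H$, which are independent $\mathcal N(0,1/(2N))$ variables. By Gaussian concentration \cite{L01}, each differs from its median by more than $t$ with probability at most $2e^{-Nt^2}$. Taking $t=(1-\gamma^{-1/2})/4$ gives, for large $K$,
\begin{equation}\label{eq:G}
\P(G^c)\le4\exp\bigl(-N(1-\gamma^{-1/2})^2/16\bigr).
\end{equation}

\subsection{Averages of the singular values}

Put $c=K/N$. Let $\varphi_j(t)$ be the positive multiple of $t^{(N-K)/2}e^{-Nt/2}L_j^{(N-K)}(Nt)$ with unit norm in $L^2(0,\infty)$, where $L_j^{(a)}$ is the Laguerre polynomial. We use two classical facts. First, the eigenvalues $d_i^2$ of $\mb H\mb H^\Hs$ form a determinantal process with projection kernel $\mathcal K(t,t')=\sum_{j=0}^{K-1}\varphi_j(t)\varphi_j(t')$ \cite[Chapters~3 and~5]{F10}. In particular, their mean empirical law $\nu$ has density $p(t)=\mathcal K(t,t)/K$. Second, with $\varphi=\varphi_K$, $\chi=\varphi_{K-1}$ and $b(t)=(1+c-t)/2$, the Christoffel--Darboux and differentiation formulas \cite[Section~5.1]{S75} read
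\begin{equation}\label{eq:lag}
Kp=\sqrt c\,(\varphi\chi'-\varphi'\chi),\qquad
t\varphi'=N(b\varphi-\sqrt c\,\chi),\qquad
t\chi'=N(\sqrt c\,\varphi-b\chi).
\end{equation}

\begin{proposition}\label{prop:MP}
Uniformly over real measurable $\psi$ with $|\psi|\le1$,
\[
\E\Bigl|\frac1K\sum_{i=1}^K\psi(d_i)-\E[\psi(d)]\Bigr|^2\lesssim\delta_K^2 .
\]
\end{proposition}

The variance bound below is standard and is also used in \cite{ZX25}. For the bias we follow G\"otze and Tikhomirov~\cite{GT05}, who combined a differential equation for $p$ with Stein's method to obtain the optimal rate in Kolmogorov distance. The formula for $(tp)'$ is due to Haagerup and Thorbj{\o}rnsen~\cite{HT03}. Since $\psi$ is only measurable we need total variation, so we give the argument in full.

\begin{proof}
By the determinantal structure,
\[
\var\sum_i\psi(d_i)=\frac12\iint\bigl(\psi(\sqrt t)-\psi(\sqrt{t'})\bigr)^2\mathcal K(t,t')^2\,dt\,dt'\le2K .
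\]
It remains to show that $\dtv(\nu,\mu_{1/\gamma})\lesssim\delta_K$. For $c$ near $1/\gamma$, the $c$-derivative of the density \eqref{eq:MP} has modulus $\lesssim Q_c^{-1/2}\mb 1_{\{Q_c>0\}}$, and this function has integral $\pi$. Hence $\dtv(\mu_c,\mu_{1/\gamma})\lesssim|c-1/\gamma|\lesssim\delta_K$. We prove $\dtv(\nu,\mu_c)\lesssim K^{-1/2}$ in two steps, writing $Q=Q_c=4(c-b^2)$.

\textbf{Step 1.} \emph{An integration by parts inequality.} Put $h=tp$. From \eqref{eq:lag} we obtain, in turn,
\begin{gather*}
h=\varphi^2+\chi^2-2b\varphi\chi/\sqrt c,\qquad h'=\varphi\chi/\sqrt c,\\
\frac tN(\varphi^2-\chi^2)'=2b(\varphi^2+\chi^2)-4\sqrt c\,\varphi\chi=\tfrac12Q'h-Qh' .
\end{gather*}
Multiply the last identity by a bounded Lipschitz function $F$ and integrate by parts over $(0,\infty)$. The boundary terms vanish. With $\mathcal AF=t(QF'+\frac32Q'F)$, we get
\begin{equation}\label{eq:stein}
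\int\mathcal AF\,d\nu=-\frac1N\int(tF)'(\varphi^2-\chi^2)\,dt\le\frac2N\|(tF)'\|_\infty .
\end{equation}

\textbf{Step 2.} \emph{Choice of $F$.} Let $t_0=(\min\Theta)^2$ and let $A\subset[t_0,\infty)$ be measurable. Put $\epsilon=K^{-1/2}$ and $J=\{Q\ge\epsilon\}=[t_-,t_+]$, which lies in $[t_0,4]$ for large $K$. Set
\[
L=\frac1{3t_0\sqrt c},\qquad\kappa=\frac{\mu_c(A\cap J)+L\epsilon^{3/2}/(\pi c)}{\mu_c(J)}\ge0 .
\]
Define $F=L$ to the left of $J$, $F=-L$ to the right of $J$, and
\[
Q(t)^{3/2}F(t)=L\epsilon^{3/2}+2\pi c\int_{t_-}^t(\mb 1_A-\kappa)\,d\mu_c\qquad(t\in J).
\]
The choice of $\kappa$ makes $F$ continuous. On $J$ we have $\mathcal AF=tQ^{-1/2}(Q^{3/2}F)'=\mb 1_A-\kappa$ almost everywhere. Off $J$ we have $|Q'|=2\sqrt{4c-Q}\ge2\sqrt c$ for large $K$, so $\mathcal AF=\frac32Lt|Q'|\ge t/t_0\ge\mb 1_A$. Thus $\mathcal AF\ge\mb 1_A-\kappa$ almost everywhere on $(0,\infty)$.

For $t\in J$, the nearer zero of $Q$ is within $Q(t)/(2\sqrt c)$ of $t$, so the $\mu_c$-mass between the two points is $\lesssim Q(t)^{3/2}$. Taking $t=t_\pm$ gives $1-\mu_c(J)\lesssim\epsilon^{3/2}$, and hence $\kappa-\mu_c(A)\lesssim\epsilon^{3/2}$. Integrating from the nearer endpoint of $J$, where $|Q^{3/2}F|=L\epsilon^{3/2}$, gives $|F|\lesssim1$. The equation $\mathcal AF=\mb 1_A-\kappa$ then gives $|F'|\lesssim1/\epsilon$ on $J$. By \eqref{eq:stein},
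\[
\nu(A)-\mu_c(A)\le\int\mathcal AF\,d\nu+\kappa-\mu_c(A)\lesssim\frac1{N\epsilon}+\epsilon^{3/2}\lesssim K^{-1/2}.
\]
Since $\nu((0,t_0))\le\P(G^c)$, inequality \eqref{eq:G} extends this bound to all measurable $A\subset(0,\infty)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS10} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd edition. Springer, 2010.

\bibitem{DF87} P.~Diaconis and D.~Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23:397--423, 1987.

\bibitem{F10} P.~J. Forrester. \emph{Log-Gases and Random Matrices}. Princeton University Press, 2010.

\bibitem{GT05} F.~G\"otze and A.~Tikhomirov. The rate of convergence for spectra of GUE and LUE matrix ensembles. \emph{Cent. Eur. J. Math.}, 3:666--704, 2005.

\bibitem{HT03} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices with complex Gaussian entries. \emph{Expo. Math.}, 21:293--337, 2003.

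\bibitem{J17} S.~Jacobsson, G.~Durisi, M.~Coldrey, T.~Goldstein and C.~Studer. Quantized precoding for massive MU-MIMO. \emph{IEEE Trans. Commun.}, 65, 2017. arXiv:1610.07564.

\bibitem{L01} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{SFS17} A.~K. Saxena, I.~Fijalkow and A.~L. Swindlehurst. Analysis of one-bit quantized precoding for the multiuser massive MIMO downlink. \emph{IEEE Trans. Signal Process.}, 65, 2017. arXiv:1610.06659.

\bibitem{S75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem{WLS24} Z.~Wu, J.~Ma, Y.-F. Liu and A.~L. Swindlehurst. Asymptotic SEP analysis and optimization of linear-quantized precoding in massive MIMO systems. \emph{IEEE Trans. Inf. Theory}, 70, 2024. arXiv:2307.06714.

\bibitem{ZX25} J.~Zhang and H.~Xu. Quantification of errors of the performance estimators in the linear-quantized precoding models for massive MIMO systems. arXiv:2512.05675, 2025.

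\end{thebibliography}

\end{document}
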